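# Patient Discounting with Two Temporal Logic Specifications: Uncomputable Horizons with Memory, Doubly Exponential Horizons Without

Claude

*Autonomous unpublished manuscript*

## Abstract

Hammond, Abate, Gutierrez and Wooldridge replace a weighted sum of LTL satisfaction probabilities by a weighted sum of *patient* values, in which each specification is discounted only on its own accepting visits. Call a discount factor $\gamma$ *sound* if the patient value has a maximiser and every maximiser is optimal for the specifications. We show that one agent and two Büchi specifications already put sound discounts beyond the reach of any algorithm when policies may use the history. The sound set of a finite game can be the complement of any computably enumerable union of closed rational intervals. It can be empty, or consist of exactly the irrationals. The necessary horizon $1/(1-\gamma)$ has no computable bound. For stopping games, in which only finitely many decisions are made almost surely, the existence of a sound discount is $\Sigma^1_1$-complete. For memoryless randomised policies, an exponential horizon suffices in stopping games. In general games there may again be no sound discount. If all sufficiently long horizons are sound for memoryless policies, then a doubly exponential horizon suffices, and it can be necessary.

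## 1 Introduction

Model-free methods for temporal logic objectives usually optimise a discounted surrogate, and justify this by showing that the surrogate has the right optima once the discount factor is close to one. Hammond et al. [9] extend this approach to several agents and several weighted specifications. Each specification earns a reward, and is discounted, only when its own automaton visits an accepting state. Their Proposition 1 asserts that, for some discount factor, maximising the resulting patient value maximises the weighted satisfaction probability. Their convergence theorem for the algorithm Almanac assumes that such a discount has been supplied.

To use this guarantee one would want a bound on the discount in terms of the game. One would also want it to survive when agents are given memory, since memory can increase the patient value. We determine how far these improvements are possible. The obstacle is that each specification has its own clock. The difference between two clocks acts as an unbounded counter, and optimal play can use this counter to run an arbitrary computation *about the discount factor itself*.

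### 1.1 Related Work

For one specification, Hahn et al. [7] show that discounting only on accepting visits is faithful for discounts near one. Voloshin et al. [16] bound its error, which is $O(\log(1/\gamma))$ over a finite policy class. The argument in [9] chooses the discount after fixing the two policies being compared, and so gives no common choice for an infinite class. For ordinary discounting, the analogous quantity is the Blackwell threshold. Its horizon is at most exponential in a polynomial of the input size; see Allamigeon et al. [1] for recent bounds.

Sums of objectives with different *constant* discounts have eventually stationary optimal policies [5]. Bahmani et al. [2] compute them in polynomial time under a spacing assumption, and prove NP-hardness for stationary policies. Pitis [14] observes that state-dependent discounts lead to history-dependent weights on the objectives. These are the coordinates $(x,y)$ that we use below.

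Our main construction borrows from two sources. Piribauer and Baier [13] prove Positivity-hardness for one-counter and weighted MDPs by storing a linear recurrence in the difference of two values, and testing its sign at a random counter value. We follow their layout. Balaji et al. [3] simulate counter programs by value iteration, using max-plus expressions. Our setting supplies neither a zero test nor signed rewards. Moreover, one game must work for every real $\gamma$, and the choices that carry out the simulation must be immaterial to the specifications. We also adapt potential-based shaping [12], and the use of repeated squaring to force tiny probabilities, familiar from stochastic games [8].

### 1.2 Contribution

Our results are summarised below. Policies are randomised, the initial state is fixed, and every lower bound uses one agent and two specifications.

| Policies | Stopping games | All games |
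|---|---|---|
| Memoryless | An exponential horizon suffices. | No horizon need be sound. A threshold, if one exists, is at most doubly exponential, and can be that large. |
| Unrestricted | There is no computable bound on the horizon. Existence of a sound discount is $\Sigma^1_1$-complete. | There is no computable bound even for avoiding an initial action that loses almost $1/2$. |

The first row concerns the policy class defined in [9]. The second concerns the full optimum of their objective. For unrestricted policies in stopping games we also obtain an exact classification: the discounts at which *some* maximiser is correct can form any effectively closed set, and no other set. All of these results concern the objective, rather than the dynamics of a learning algorithm.

Sections 2 and 3 give the definitions, and Section 4 gives the results. Appendix A contains complete proofs, and Appendix B contains two small examples.

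## 2 Preliminaries

Throughout, $u=1-\gamma$, and $1/u$ is called the *horizon*.

### 2.1 Games and Patient Values

We work directly with the product game of [9], treating the team as one controller that selects joint actions.

**Definition 1.** A **game** $G$ has finitely many states and actions, rational transition probabilities, an initial state $s_0$, accepting sets $F^1,\dots,F^m$, and positive rational weights $w_j$ summing to one. Its binary description length is $|G|$. It is **stopping** if there is a closed set $Z$ of single-action states that is reached almost surely from every state under every policy.

An *unrestricted* policy maps histories to distributions over actions. A *memoryless* policy uses only the current state. Let $N^j$ count the times $t\ge1$ at which $s_t\in F^j$. Define the cost
$$C_\gamma(\pi)=\sum_j w_j\,\mathbb E_\pi\big[\gamma^{N^j}\big],\qquad 0<\gamma\le1,$$
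where $\gamma^\infty=0$, including when $\gamma=1$. For $\gamma<1$, the patient value of [9] is $(1-C_\gamma(\pi))/u$. The weighted probability of acceptance, which we call the *satisfaction*, is $1-C_1(\pi)$.

A **two-colour game** has one agent, an unlabelled initial state, and the specifications $\mathsf{GF}\,\mathit{red}$ and $\mathsf{GF}\,\mathit{blue}$, each of weight $1/2$. Each specification has a deterministic two-state automaton recording whether its colour was just seen. The reachable product is therefore a copy of the game, with the red and blue states as its accepting sets.

### 2.2 Effective Sets

A subset of $(0,1)$ is *effectively open* if it is the union of a computably enumerable family of open rational intervals. Its complement in $(0,1)$ is *effectively closed*. An *effective $G_\delta$* is the intersection of a uniformly effective sequence of open sets.

A decision problem is $\Sigma^1_1$ if it asks whether some real satisfies an arithmetical condition. Deciding whether a computable tree of finite integer sequences has an infinite path is $\Sigma^1_1$-complete [15]. Such problems lie beyond every level of the arithmetical hierarchy.

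## 3 Problem Statement

> Given a game, which discount factors make optimising the patient value a valid way of optimising the specifications?

**Definition 2.** Fix one of the two policy classes and $\gamma\in(0,1)$. Within that class, a **maximiser** minimises $C_\gamma$ and a **correct** policy minimises $C_1$. The discount $\gamma$ is:

- **sound** if a maximiser exists and all maximisers are correct;
- **weakly sound** if some maximiser is correct;
- **$\delta$-misleading**, for $0<\delta<1/2$, if the initial state has two actions L and R, all policies beginning with L have satisfaction at least $1-\delta$, all policies beginning with R have satisfaction at most $1/2$, and the supremum of the patient value is strictly larger after R.

Maximisers exist in stopping games, so soundness there is exactly implication (1) of [9] at $s_0$. Weak soundness is necessary for any tie-breaking rule to succeed, including their secondary "hasty" objective.

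In our misleading examples no maximiser exists, so their implication holds vacuously. However, every sequence of policies approaching the optimal patient value plays R with probability tending to one.

## 4 The Limits of Patience

### 4.1 Signed Networks

We first show that two-colour games can implement a more convenient model, which has signed payoffs depending on $\gamma$.

**Definition 3.** A **network** has finitely many nodes, including a root, and a finite non-empty set of actions at each node. Each action $a$ has polynomials $\alpha_a,\beta_a\in\mathbb Q[\gamma]$ and finitely many **branches** $(p,i,j,s')$. Here $s'$ is a node, $i,j\in\{0,1\}$, and the positive rational numbers $p$ sum to at most $3/4$.

Play starts at the root with $(x,y)=(1,1)$. Action $a$ pays $\alpha_a(\gamma)x+\beta_a(\gamma)y$. It then follows each branch with probability $p$, moving to $s'$ with coordinates $(\gamma^ix,\gamma^jy)$. With the remaining probability, play ends. An action is **neutral** if $\alpha_a(1)+\beta_a(1)=0$, and a network is neutral if all its actions are.

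Write $K_\gamma(\pi)$ for the expected total payoff. A memoryless policy sees only the current node.

**Lemma 1.** *Given a network and a rational $\delta\in(0,1/2)$, put $h(\gamma)=\delta/(8-7\gamma)$. For every sufficiently small rational $\kappa>0$, one can construct a stopping two-colour game with the same policies such that*
$$C_\gamma(\pi)=h(\gamma)-\tfrac{\kappa}{2}K_\gamma(\pi)\qquad\text{for all }\pi\text{ and all }0<\gamma\le1.$$
*A suitable $\kappa$ is computable, and the game does not depend on $\gamma$.*

For $\gamma<1$, let $W_s(x,y)$ be the unrestricted optimal payoff from node $s$. It is positively homogeneous in $(x,y)$. On coordinates that are non-negative integer powers of $\gamma$, the Bellman operator is a $3/4$-contraction. Hence $W$ is its unique bounded fixed point, and a policy is optimal exactly when it almost surely uses maximising actions.

### 4.2 Unrestricted Policies

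Our construction has just one non-neutral action. It belongs to a node $g$ with two actions:

- *wait* pays $0$ and has the branch $(1/2,1,0,g)$;
- *err* pays $uy-x$ and has no branches.

At $\gamma=1$, erring pays $-1$. For every $\gamma<1$, it becomes profitable after enough waiting:
$$W_g(x,y)=\max_{k\ge0}2^{-k}(uy-\gamma^kx)\in(0,uy].\tag{1}$$
Set $\sigma(\gamma)=W_g(1,1)/u\in(0,1]$. For $0<\lambda\le\mu<1$, define
$$D_{\lambda,\mu}(\gamma)=\sigma(\gamma)+\min\big\{3\gamma-\sigma(\lambda)-3\lambda,\ \ 3u-\sigma(\mu)-3(1-\mu)\big\}.$$

**Lemma 2.** *At rational arguments, $\sigma$ is rational and exactly computable. Moreover, $D_{\lambda,\mu}\ge0$ exactly on $[\lambda,\mu]$, and $D_{\lambda,\mu}>0$ exactly on $(\lambda,\mu)$.*

We next run infinitely many of these tests in one finite system. An *expression* is built from registers and $0$ using addition, negation and maximum, with $\min(f,f')=-\max(-f,-f')$. A *recurrence* updates finitely many real registers simultaneously by expressions. Some registers are *marked*. We require that marked registers occur only in the updates of marked registers, and never under a negation.

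**Lemma 3.** *From an enumeration of rational intervals $[\lambda_n,\mu_n]\subset(0,1)$, one can compute a recurrence with the following properties. One marked register starts at a parameter $\xi\in[0,1]$, and every other register starts at $0$, $\pm1$, $\gamma$ or $u$. There are positive integers $k_n$ and a marked register $o$, with value $o_t(\xi)$ at time $t$, such that for every $\gamma$, writing $\sigma=\sigma(\gamma)$:*

1. *for each $t$, either $o_t(\sigma)<0$ or $o_t(\sigma)\le k_nD_{\lambda_n,\mu_n}(\gamma)$ for some $n$;*
2. *for each $n$, there is a $t$ with $o_t(\sigma)=k_nD_{\lambda_n,\mu_n}(\gamma)$ and $o_t(0)<o_t(\sigma)$.*

**Lemma 4.** *From this recurrence one can compute a rational $\varepsilon>0$ and a network containing $g$ and nodes $o^+,o^-$. Its only non-neutral action is err, and $g$ is unreachable from $o^-$. For all $t\ge0$ and $\gamma\in(0,1)$,*
$$W_{o^+}(\gamma^t,1)-W_{o^-}(\gamma^t,1)=\tfrac u2(\varepsilon\gamma)^t\,o_t(\sigma).\tag{2}$$
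*If err is deleted, the same identity holds with $o_t(0)$.*

**Theorem 1.** *From an algorithm enumerating rational intervals $[\lambda_n,\mu_n]\subseteq[0,1]$, possibly single points, one can compute a stopping two-colour game in which, for unrestricted policies and every $\gamma\in(0,1)$,*
$$\gamma\text{ is sound}\iff\gamma\notin\bigcup_n[\lambda_n,\mu_n],$$
$$\gamma\text{ is weakly sound}\iff\gamma\notin\bigcup_n(\lambda_n,\mu_n).$$

*Proof (Sketch).* For every $t$, the agent must with positive probability choose between $o^+$ and $o^-$ at coordinates $(\gamma^t,1)$. The second choice rules out erring. The first is optimal at some $t$ precisely when $\gamma$ lies in a listed interval, and optimal play at a suitable such $t$ then errs with positive probability. ∎

The following converse makes two of the consequences exact.

**Proposition 1.** *In a stopping game with unrestricted policies, maximisers exist, the weakly sound set is effectively closed, and the sound set is an effective $G_\delta$. Both descriptions are computable from the game.*

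**Corollary 1.** *The following hold for stopping games with unrestricted policies. Two-colour games suffice for all the constructions.*

1. *The possible weakly sound sets are exactly the effectively closed subsets of $(0,1)$.*
2. *There is a game whose sound discounts are exactly the irrationals in $(0,1)$.*
3. *From a Turing machine one can compute a game whose sound set is $(1-1/T,1)$ if the machine halts after $T\ge2$ steps, and is empty if it never halts. No computable function of $|G|$ bounds the horizon needed for even weak soundness, over the games that have a sound discount.*
4. *Deciding whether a game has a sound discount is $\Sigma^1_1$-complete.*

**Remark 1.** Theorem 1 concerns exact optimality. In a fixed stopping game a maximiser loses only $O(u)$ in satisfaction, by (4) below. We also leave open precisely which effective $G_\delta$ sets occur as sound sets.

Outside stopping games, an arbitrarily small difference in patient value can be turned into a large loss of satisfaction.

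**Lemma 5.** *Fix either policy class and a rational $\delta\in(0,1/2)$. Let $v(\gamma)$ and $v'(\gamma)$ be the optimal payoffs of a neutral network and an arbitrary network, respectively. One can compute a two-colour game in which $\gamma$ is sound if $v(\gamma)\ge v'(\gamma)$, and is $\delta$-misleading otherwise.*

**Theorem 2.** *Given an effectively closed $E\subseteq(0,1)$ and a rational $\delta\in(0,1/2)$, one can compute a two-colour game in which, for unrestricted policies, every $\gamma\in E$ is sound and every $\gamma\notin E$ is $\delta$-misleading.*

### 4.3 Memoryless Policies

A memoryless agent cannot read the difference between the clocks. It can still influence that difference by randomising.

**Theorem 3.** *There is a polynomial $P$ such that the following hold for memoryless randomised policies.*

1. *In a stopping game, every discount with horizon at least $2^{P(|G|)}$ is sound.*
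2. *In any game, either all discounts with horizon at least $2^{2^{P(|G|)}}$ are sound, or none of them is.*
3. *Fix a rational $\delta\in(0,1/2)$. For each $n\ge1$ there is a two-colour game with $O(n)$ states and transitions, and probabilities from a fixed finite set, in which every horizon below $16^{2^n-1}$ is $\delta$-misleading and every horizon of at least $128^{2^n-1}$ is sound.*

*Proof (Sketch).* In a stopping game, a memoryless policy makes its mistakes early on average, before the clocks have drifted far apart. This gives part 1. Part 2 follows from quantifier elimination. For part 3, an action played with probability $p$ gains order $pk$ from a subnetwork of value $k$, and loses order $p^2u$ through drift. Optimising $p$ squares $k/u$, up to constants. We repeat this $n$ times and apply Lemma 5. ∎

## A Proofs

### Proof of Lemma 1

Let $q_a=1-\sum p$ be the probability that action $a$ ends play. With sums taken over its branches, define
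$$q_a\phi_a=h\cdot\Big(1-\sum p\gamma^i\Big)-\kappa\alpha_a,\qquad q_a\psi_a=h\cdot\Big(1-\sum p\gamma^j\Big)-\kappa\beta_a.$$

The coefficient of $\gamma^k$ in $h$ is $h_k=(\delta/8)(7/8)^k$. Its coefficient in $h\cdot(1-\sum p\gamma^i)$ is therefore at least
$$h_k\big(1-\tfrac34\cdot\tfrac87\big)=h_k/7>0.$$
Subtracting $\kappa\alpha_a$ changes only finitely many coefficients. Also, $\phi_a(1)=\delta-\kappa\alpha_a(1)/q_a$.

Thus, for all $\kappa$ below a computable positive bound, $\phi_a$ has non-negative rational coefficients that are eventually geometric and sum to less than one. The same holds for $\psi_a$. Placing the missing mass at infinity gives independent random variables $M^1,M^2\in\mathbb N\cup\{\infty\}$ with
$$\mathbb E\gamma^{M^1}=\phi_a,\qquad \mathbb E\gamma^{M^2}=\psi_a.$$

A finite Markov chain can show a colour exactly $M^1$ times. It uses a finite path for each exceptional value, a path ending in a geometric loop for the tail, and an absorbing state for infinity. Take the product of a red chain for $M^1$ and a blue chain for $M^2$. The outcome $(\infty,\infty)$ has positive probability and is represented by an absorbing state $\top$ carrying both colours.

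Now make each node an unlabelled state. Route each branch through a fresh single-action state, which is red if $i=1$ and blue if $j=1$. When an action ends play, enter its product chain. This is a stopping game, and its policies correspond to those of the network in both classes.

Let $x_t$ be the first coordinate at decision $t$, and set $x_t=0$ after play ends. Before the end, $x_t$ is $\gamma$ raised to the number of red visits so far. Hence
$$\begin{aligned}
\mathbb E\gamma^{N^1}&=\sum_t\mathbb E[x_tq_{a_t}\phi_{a_t}]\\
&=\sum_t\mathbb E[hx_t-hx_{t+1}-\kappa\alpha_{a_t}x_t]
=h-\kappa\,\mathbb E\sum_t\alpha_{a_t}x_t.
\end{aligned}$$
All sums converge absolutely, including at $\gamma=1$, because $\mathbb Ex_t\le(3/4)^t$. Averaging with the blue identity proves the lemma. ∎

### Proof of Lemma 2

By (1), $\sigma=\max_k2^{-k}(1-\gamma^k/u)$. Some term is positive, and term $k$ is at most $2^{-k}$. At rational $\gamma$, a finite search therefore finds the exact maximum.

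Wherever term $k$ is positive, we have $1-ku\le\gamma^k<u$, so $1/u<k+1$. There its derivative has magnitude
$$2^{-k}\Big(\frac{k\gamma^{k-1}}u+\frac{\gamma^k}{u^2}\Big)\le2^{-k}\frac{k+1}u\le2^{-k}(k+1)^2\le\frac94.$$
As the maximum of the positive parts of these terms, $\sigma$ is $9/4$-Lipschitz.

It follows that $\sigma+3\gamma$ is strictly increasing and $\sigma+3u$ is strictly decreasing. So $D_{\lambda,\mu}$ is the minimum of a function with the sign of $\gamma-\lambda$ and a function with the sign of $\mu-\gamma$. ∎

### Proof of Lemma 3

Using Lemma 2, compute $k_n\ge1$ such that
$$A_n=k_n\big(\sigma(\lambda_n)+3\lambda_n\big),\qquad B_n=k_n\big(\sigma(\mu_n)+3(1-\mu_n)\big)$$
are integers. Both are positive.

Use five accumulators $e_1,\dots,e_5$, initially zero, and five constant registers
$$(\xi_1,\dots,\xi_5)=(\xi,\gamma,u,1,1).$$
The command $\mathrm{add}_i$ increases $e_i$ by $\xi_i$. The command $\mathrm{drain}_i$ replaces $e_i$ by $\max(0,e_i-1)$. For each enumerated interval, issue the following commands.

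1. Issue $\mathrm{add}_4$ exactly $A_n-1$ times and $\mathrm{add}_5$ exactly $B_n-1$ times.
2. Issue $\mathrm{add}_1,\mathrm{add}_2,\mathrm{add}_3$ exactly $k_n,3k_n,3k_n$ times, respectively.
3. For $i=1,\dots,5$ in order, issue as many $\mathrm{drain}_i$ commands as there were $\mathrm{add}_i$ commands.

Since $0\le\xi_i\le1$, the accumulators finish at zero.

This command sequence is computable and independent of $\gamma$ and $\xi$. A non-halting counter machine can therefore produce it [11], with some locations labelled by commands and arbitrary delays between commands.

Represent the machine by its counters and a bit $L_q$ for each location. An increment instruction at $q$ contributes $L_q$ to its counter and to the next value of its successor's bit. For a test-and-decrement instruction on counter $c$, put $d_q=\min(L_q,c)$. It contributes $-d_q$ to $c$, $d_q$ to its non-zero successor's bit, and $L_q-d_q$ to its zero successor's bit. Summing contributions gives expressions for one machine step.

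Let $I_i$ and $R_i$ be the sums of the bits labelled $\mathrm{add}_i$ and $\mathrm{drain}_i$. Start $o$ at $-1$ and use the updates
$$e_i\leftarrow\max\{0,\ e_i+\max(0,\xi_i+I_i-1)-R_i\},$$
$$o\leftarrow e_1+\min(e_2-e_4,\ e_3-e_5)-1.$$
The constant $1$ is supplied by $\xi_4$. Marking $\xi_1$, $e_1$ and $o$ satisfies the marking rule.

Take $\xi=\sigma$. At the end of phase 2, the next value of $o$ is exactly $k_nD_{\lambda_n,\mu_n}(\gamma)$. Replacing $\xi$ by $0$ lowers this value by $k_n\sigma>0$, which proves property 2.

From the start of phase 2 until $e_3$ has been drained, $e_4$ and $e_5$ are fixed, while $e_1,e_2,e_3$ are at most their peak values. The next value of $o$ is then at most $k_nD_{\lambda_n,\mu_n}(\gamma)$. At all other times $e_1=e_2=e_3=0$, and the next value is at most $-1$. This proves property 1. ∎

### Proof of Lemma 4

**Step 1: removing negation.** Replace each register $z$ by two *rails* $z^+,z^-$, representing $z^+-z^-$. Translate expressions into pairs by
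$$0\mapsto(0,0),\qquad -f\mapsto(f^-,f^+),\qquad f_1+f_2\mapsto(f_1^++f_2^+,\ f_1^-+f_2^-),$$
$$\max(f_1,f_2)\mapsto\big(\max(f_1^++f_2^-,\ f_2^++f_1^-),\ f_1^-+f_2^-\big).$$
The differences of the rails follow the original recurrence. Distributing addition over maximum writes each rail update as a maximum of finitely many linear forms with non-negative integer coefficients.

Call the positive rail of a marked register *exposed*. If no marked register occurs under a negation in $f$, induction on $f$ shows that $f^-$ contains no exposed rail. Together with the marking rule, this shows that exposed rails occur only in the updates of exposed rails.

Represent the initial value $-1$ by $(0,1)$, and every other initial value $b$ by $(b,0)$. Each rail $r$ then has an initial value $r_0\in[0,1]$. It is a polynomial in $\gamma$ except when $r=\xi_1^+$.

**Step 2: the network.** Choose a rational $\varepsilon>0$ such that $\varepsilon$ times the coefficient sum of every form is at most $1/4$. Create a node for each rail $r$, with these actions.

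- For each form $\sum c_{r'}r'$ in its update, a *continue* action pays zero and has branches $(\varepsilon c_{r'},0,1,r')$ for $c_{r'}>0$.
- If $r\ne\xi_1^+$, a *stop* action pays $x-y+\frac u2(1+r_0)y$ and has no branches.
- If $r=\xi_1^+$, the stop action pays $x-y+\frac u2y$ and has the branch $(1/2,0,0,g)$.

All these actions are neutral. By Step 1, $o^-$ cannot reach the exposed rail $\xi_1^+$, and hence cannot reach $g$.

Let $S_r(x,y)$ be the value of the stop action. By (1), taking $\xi=\sigma$,
$$x-y+\tfrac u2y\le S_r(x,y)\le x-\gamma y,\qquad S_r(1,1)=\tfrac u2(1+r_0).\tag{3}$$

**Step 3: the zero test.** Define a candidate value to be $S_r$ when $x\ge y$. When $x/y=\gamma^t$ with $t\ge1$, define it inductively as the value of the best continue action. This is well defined because continuing changes the ratio to $\gamma^{t-1}$. All candidate values lie in $[0,1]$.

If $x<y$, then $x\le\gamma y$. By (3), stopping is worth at most zero, so continuing is at least as good. If $x\ge y$, continuing is worth at most
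$$\tfrac14(x-\gamma^2y)\le\tfrac14(x-y)+\tfrac u2y\le S_r(x,y).$$
The candidate therefore solves the Bellman equation, and so equals $W$.

By homogeneity,
$$W_r(\gamma^{t+1},1)=\varepsilon\gamma\max\sum_{r'}c_{r'}W_{r'}(\gamma^t,1),$$
where the maximum is over the forms for $r$. Thus $W_r(\gamma^t,1)$ is $\frac u2(\varepsilon\gamma)^t$ times the time-$t$ value of the rail recurrence started from $1+r_0$. Adding one to every initial rail preserves the differences, which proves (2).

If err is deleted, then $W_g=0$, and the same argument applies with $\xi=0$. ∎

### Proof of Theorem 1

Replace each interval by its non-empty intersections with $[1/k,1-1/k]$, for $k\ge2$. This preserves both unions within $(0,1)$, so Lemmas 3 and 4 apply.

Add a root with two actions, $+$ and $-$. Action $\pm$ pays zero and has the branches
$$(1/2,1,0,\text{root}),\qquad(1/4,0,0,o^\pm).$$
Apply Lemma 1 with $\delta=1/4$. The maximisers of the resulting game are the optimal policies of the network. Since $K_1(\pi)=-\Pr_\pi(\text{err is played})$ and erring is avoidable, a policy is correct exactly when it almost surely never errs.

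Under every policy, the root is visited at $(\gamma^t,1)$ with probability $2^{-t}$. By (2), the advantage of $+$ over $-$ there has the sign of $o_t(\sigma)$.

Suppose that $\gamma$ is in none of the closed intervals. Lemmas 2 and 3 give $o_t(\sigma)<0$ for every $t$. Every maximiser then always chooses $-$, never reaches $g$, and is correct. If $\gamma$ is merely in none of the open intervals, then $o_t(\sigma)\le0$ for every $t$. In that case some maximiser always chooses $-$, and this maximiser is correct.

Conversely, suppose that $\gamma\in[\lambda_n,\mu_n]$, and take $t$ from Lemma 3(2). Some maximiser chooses $+$ at $(\gamma^t,1)$. If $\gamma\in(\lambda_n,\mu_n)$, every maximiser does so. Such a maximiser reaches $o^+$ at those coordinates with positive probability, and must play optimally from there.

Deleting err leaves $W_{o^-}$ unchanged. Since $o_t(0)<o_t(\sigma)$, Lemma 4 shows that deleting err strictly lowers $W_{o^+}(\gamma^t,1)$. Every optimal continuation from this position must therefore err with positive probability. The maximiser is incorrect, which proves both remaining implications. ∎

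### Proof of Proposition 1

Let the game have $n$ states and least positive transition probability $p_*$. Starting with $Z$, repeatedly add the states at which every action has a successor already added. This exhausts the states, since otherwise some policy avoids $Z$ forever. Hence $Z$ is reached within $n$ steps with probability at least $p_*^n$, after any history and under any policy.

The policies form a compact product of finite simplices. Approximate $C_\gamma(\pi)$ by the contribution of paths that enter $Z$ within $kn$ steps. The error is at most $(1-p_*^n)^k$. The approximation is a polynomial in finitely many policy coordinates. Its coefficients are computable functions of $\gamma\in(0,1)$, obtained from the finite Markov chain on $Z$. The same construction applies to $C_1$.

Both costs are therefore continuous in $\pi$. Their minima, and the minima below, are attained and computable from $G$ and $\gamma$. Put $\Delta_\gamma(\pi)=C_\gamma(\pi)-\min C_\gamma$. Then $\gamma$ is weakly sound exactly when
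$$\min_\pi\big(\Delta_\gamma(\pi)+\Delta_1(\pi)\big)=0.$$
It is sound exactly when, for every integer $k\ge1$,
$$\min_\pi\big(\Delta_\gamma(\pi)+\max\{0,\,1/k-\Delta_1(\pi)\}\big)>0.$$
The set on which a computable function is positive is effectively open, so both claims follow. ∎

### Proof of Corollary 1

Part 1 combines Theorem 1 and Proposition 1. For part 2, enumerate all rational singletons.

For part 3, enumerate $[0,1-1/t]$ whenever the machine has run for $t\ge2$ steps. This gives the stated sound set. If the machine halts after $T$ steps, every weakly sound horizon is at least $T$. A computable bound on the necessary horizon would thus bound $T$ and decide the halting problem.

For part 4, membership follows from Proposition 1. For hardness, take a computable tree $\mathcal T$ of finite sequences of positive integers. The irrationals whose continued fraction $[0;a_1,a_2,\dots]$ begins with a sequence $\tau$ are exactly the irrationals in a computable closed rational interval $I_\tau$. Enumerate every rational singleton, and every $I_\tau$ with $\tau\notin\mathcal T$. The sound discounts are then exactly the irrationals whose expansions are infinite paths of $\mathcal T$. ∎

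### Proof of Lemma 5

Both network optima are attained. This follows from the Bellman equation for unrestricted policies, and from continuity and compactness for memoryless policies.

Apply Lemma 1 to both networks with a common $\kappa$. In the second game, replace $\top$ by a state that is red only. At this state the agent may stay, or move to an absorbing state that is blue only. Add an unlabelled initial state whose actions L and R lead to the first and second games, respectively.

After L, neutrality gives satisfaction $1-h(1)=1-\delta$ under every policy. The least cost is $h-\kappa v/2$, and it is attained.

After R, no path satisfies both specifications, so satisfaction is at most $1/2$. The replacement state is reached with positive probability. Paths through it now have positive cost, whereas paths through $\top$ had cost zero. Every policy therefore costs strictly more than $h-\kappa v'/2$. This bound is approached by playing optimally in the network and leaving the replacement state with a constant probability tending to zero.

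If $v\ge v'$, maximisers exist and all choose L, so they are correct. If $v<v'$, then R has the strictly larger supremum of patient value. ∎

### Proof of Theorem 2

Enumerate open rational intervals whose union is $(0,1)\setminus E$, and form the network of Theorem 1 for their closures. Let its value be $v'$. Deleting err leaves a neutral network with value $v\le v'$. Equality holds exactly when some maximiser almost surely never errs, which by Theorem 1 means $\gamma\in E$. Apply Lemma 5. ∎

### Proof of Theorem 3

**Part 1.** Let $n$ be the number of states. Let $H\ge1$ bound the expected time to reach a bottom strongly connected component of $Z$, over all starting states and policies. The reachability estimate in Proposition 1, applied to the union of these components, allows $H\le2^{\operatorname{poly}(|G|)}$.

On $\{N^j<\infty\}$, the count $N^j$ is almost surely at most this hitting time. Since $1-\gamma^k\le uk$,
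$$0\le\Pr(N^j<\infty)-\mathbb E\gamma^{N^j}\le uH.\tag{4}$$

Minimising $C_1$ is a transient MDP with rational terminal costs. It has a deterministic memoryless policy that is optimal from every state [6], so its optimal values are rationals of polynomial length. Every suboptimal action consequently has an optimality gap of at least some $\Delta\ge2^{-\operatorname{poly}(|G|)}$. A policy is correct exactly when it almost surely avoids these actions.

Choose a $C_1$-optimal action $a_s$ at each $s\notin Z$. Given a memoryless $\pi$, let $\pi'$ transfer the probability of all suboptimal actions at $s$ to $a_s$. Let $Q^j(s,a)$ be $\mathbb E\gamma^{N^j}$ when starting with $(s,a)$ and then following $\pi'$. Put
$$b^j(s,a)=Q^j(s,a)-Q^j(s,a_s)\in[-1,1].$$
Since $\pi'$ is $C_1$-optimal from every state, (4) gives $\sum_jw_jb^j(s,a)\ge\Delta-uH$ for every suboptimal action.

Let $N^j_t\le t$ count accepting visits up to time $t$, and set
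$$d^j(s)=\mathbb E_\pi\sum_t\gamma^{N_t^j}\mathbf 1[s_t=s].$$
Telescoping the Bellman equation of $\pi'$ along $\pi$, as in the performance difference lemma [10], gives
$$C_\gamma(\pi)-C_\gamma(\pi')=\sum_{(s,a)\text{ suboptimal}}\pi(a\mid s)\sum_jw_jd^j(s)b^j(s,a).\tag{5}$$

For $r,s\notin Z$, let $\mathcal G(r,s)$ be the expected number of visits to $s$ from $r$ under $\pi$. If $\rho_r$ is the probability of reaching $r$ from $s_0$, then
$$\mathcal G(s_0,r)\le H\rho_r,\qquad \rho_r\mathcal G(r,s)\le\mathcal G(s_0,s).$$
It follows that
$$\begin{aligned}
0\le\mathcal G(s_0,s)-d^j(s)&\le u\sum_tt\Pr\nolimits_\pi(s_t=s)\\
&\le u\sum_{r\notin Z}\mathcal G(s_0,r)\mathcal G(r,s)\le unH\,\mathcal G(s_0,s).
\end{aligned}$$
The inner sum in (5) is therefore at least $\mathcal G(s_0,s)\big(\Delta-(n+1)uH\big)$.

When $u<\Delta/((n+1)H)$, every incorrect memoryless policy is thus strictly improved by its $\pi'$. Maximisers exist by continuity and compactness, so $\gamma$ is sound.

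**Part 2.** Fix a memoryless policy with transition matrix $P_\pi$. For each $j$, the vector $v_s=1-\mathbb E_s\gamma^{N^j}$ is the least non-negative solution of
$$v_s=\sum_{s'\in F^j}P_\pi(s,s')(u+\gamma v_{s'})+\sum_{s'\notin F^j}P_\pi(s,s')v_{s'}.$$
In a finite Markov chain, $\Pr_s(N^j<\infty)$ is the probability of reaching $\{s':v_{s'}=0\}$. It is therefore the least non-negative solution of $f_s=1$ on that set and $f_s=\sum_{s'}P_\pi(s,s')f_{s'}$ elsewhere.

Being a least solution is expressible with one universal quantifier block, simultaneously for all $j$. Soundness is consequently a first-order statement over the reals with the single free variable $u$. It has a bounded number of quantifier blocks, bounded degree, and polynomial length.

We use the following quantifier-elimination bound [4]. Consider a formula with one free variable, boundedly many quantifier blocks, $k$ quantified variables, and integer polynomials of bounded degree and coefficient length $\tau$. It has a quantifier-free equivalent whose integer coefficients have length at most $\tau2^{k^{O(1)}}$.

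By Cauchy's root bound, every positive root of a resulting non-zero polynomial exceeds $2^{-2^{\operatorname{poly}(|G|)}}$. Soundness is constant for positive $u$ below this bound.

**Part 3.** Form a neutral network with nodes $d_0,\dots,d_n$ and root $d_n$. Node $d_0$ pays $uy$ and ends play. At $d_i$, for $i\ge1$, the agent may end play with payoff zero. Alternatively, it may take payoff $x-y$ with the branches
$$(1/2,1,0,d_i),\qquad(1/4,0,0,d_{i-1}).$$

Under a memoryless policy, write the expected payoff from $d_i$ as $X_ix+Y_iy$, and put $k_i=X_i+Y_i$. If the second action at $d_i$ has probability $p$, then
$$X_i=p\big(1+\tfrac\gamma2X_i+\tfrac14X_{i-1}\big),\qquad Y_i=p\big(-1+\tfrac12Y_i+\tfrac14Y_{i-1}\big).$$
Since $X_0=0$, induction gives $p\le X_i\le4p$. Adding the two equations gives
$$k_i=\frac p{1-p/2}\Big(\frac{k_{i-1}}4-\frac{uX_i}2\Big).\tag{6}$$

Let $ur_i$ be the maximum of $k_i$ over memoryless policies. Then $r_0=1$ and $r_i\ge0$. Using $X_i\ge p$ in (6),
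$$r_i\le\max_{p\ge0}\ 2p\Big(\frac{r_{i-1}}4-\frac p2\Big)=\frac{r_{i-1}^2}{16}.$$
For a lower bound, use an optimal policy from $d_{i-1}$ and take $p=r_{i-1}/16$. Using $X_i\le4p$ gives
$$r_i\ge p\Big(\frac{r_{i-1}}4-2p\Big)=\frac{r_{i-1}^2}{128}.$$
Hence
$$128^{-(2^n-1)}\le r_n\le16^{-(2^n-1)}.$$

Apply Lemma 5, taking as the second network a single action that pays $u^2y$ and ends play. Then $v=ur_n$ and $v'=u^2$. The discount is sound if $u\le r_n$ and $\delta$-misleading otherwise, which gives the stated horizons.

Only a fixed number of action types occur. Thus $\kappa$ and the terminal chains can be chosen independently of $n$, proving the size bound. ∎

## B Examples

### B.1 Drifting Clocks

The initial state leads to a red state, which loops with probability $1/2$ and otherwise moves to an unlabelled decision state. There, action $a$ leads to an absorbing red state. Action $b$ leads with equal probabilities to an absorbing blue state or an unlabelled sink.

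The two actions have satisfactions $1/2$ and $1/4$, so only $a$ is correct. After $k$ red visits, their costs are $1/2$ and $(\gamma^k+1/2)/2$, respectively. An unrestricted maximiser therefore plays $b$ whenever $\gamma^k<1/2$. This happens with positive probability for every $\gamma<1$. For unrestricted policies, this stopping game has no weakly sound discount.

### B.2 Collecting Both Rewards

Let L lead to an absorbing state carrying both colours with probability $1-\delta$, and to an unlabelled sink otherwise. Let R lead to a red state, where the agent may stay or move to an absorbing blue state.

Action L has satisfaction $1-\delta$ and cost $\delta$. After R, satisfaction is always $1/2$, but leaving the red state with a sufficiently small positive probability makes the cost arbitrarily close to zero. Every discount is therefore $\delta$-misleading in this five-state game, for both policy classes.
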